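\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Robust Generalized Chinese Remainder Theorem for Two Integers: The Exact Dynamic Range for Errors Below a Quarter of the GCD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Xia, Wang, and Wang showed that two integers can be robustly reconstructed from unordered residue sets modulo $Mm_1,\ldots,Mm_K$ when the remainder errors are below $M/8$. For pairwise co-prime $m_k\ge3$ and integer errors taken modulo the moduli, we determine the largest dynamic range exactly at every error level $\tau<M/4$. We attain it by a polynomial-time algorithm whose reconstruction error is at most the largest remainder error. If $Md$ is the error-free range, the answer is $Md-4\tau$ unless $\tau\ge M/8$ and some split of the moduli satisfies one of four explicit congruences. It always exceeds $Md/2-2\tau$. Thus, for fixed $K$ and almost all such moduli, the tolerable error doubles at a cost of less than $M$ in range. For $K\ge3$, the range $Md-4\tau$ is unattainable when $M/4\le\tau<M/2$. Finally, for fixed $K$ and $\delta\in(0,1)$, almost all $m_1,\ldots,m_K\in[X,2X]$, and all $\tau\le MX^{1-\delta}$, the largest range for two integers is exactly the smallest sum of the single-integer ranges of two complementary sets of moduli.
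\end{abstract}

\section{Introduction}

The Chinese remainder theorem (CRT) recovers one integer from its remainders. In the generalized CRT, several integers are unknown, and each modulus reveals their remainders only as an unordered set. The problem arises when several frequencies are to be found from undersampled waveforms \cite{xia99}. Its basic parameter is the dynamic range, that is, the length of the interval in which the integers can be determined. Lower bounds are known for any number of integers, see for example \cite{liao}. For two integers and pairwise co-prime moduli $m_1,\ldots,m_K\ge3$, the exact value was found in \cite{wang15}. It is the smallest sum $d=P+Q$, where $P$ and $Q$ are the products of two complementary sets of moduli.

To tolerate remainder errors, one multiplies the moduli by a common factor $M$, their greatest common divisor (gcd). One integer can then be robustly reconstructed when the errors are below $M/4$ \cite{wang10}. For two integers, Li, Xia, Wang, and Wang \cite{li16} proved that the error-free range is $Md$ when $K\ge3$. Their main theorem states that errors of size $\tau<M/8$ lead to reconstruction errors of at most $\tau$. The proof sorts the remainders modulo $M$ into two clusters, and this step uses the bound $M/8$.

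The estimation of the two common remainders was later refined in \cite{li19}. Xiao, Huang, Ye, and Xiao \cite{xiao17} treated $L$ integers with the error bound $M/(4L)$, which they describe as tight and which is again $M/8$ for $L=2$. Arbitrarily corrupted residue sets and statistical noise were considered in \cite{xiao18} and \cite{xiao19}. The closest result to ours is that of Xiao, Zhang, and Xiao \cite[Theorem 4]{xiao21}, who reached $M/4$ for any number of real unknowns. For two unknowns, their range is $M(m_1\cdots m_{\lceil K/2\rceil}-1)$ with the $m_k$ in increasing order. Their reconstruction error bound is $3M/4$, or $M/4$ under a separation condition, and their algorithm searches over the groupings of the remainders. The exact tradeoff between range and error level has been studied for one integer \cite{huo,xiao17,guo}. To our knowledge, it has not been determined for two.

In this paper, we determine this tradeoff for all $\tau<M/4$, for the above moduli and for integer errors taken modulo the moduli. The largest range is $Md-4\tau$, except possibly when $\tau\ge M/8$ and $Q\equiv\pm1$ or $2Q\equiv\pm1\pmod P$ for some complementary products $P<Q$. We also find the exact range in these exceptional cases, and it always exceeds the range in \cite{xiao21}. Hence $M/8$ is a true barrier only for certain rare moduli. We then give a polynomial-time algorithm that works on the whole range, needs no separation condition, and keeps the error guarantee of \cite{li16}. Beyond $M/4$, we express the two-integer range through single-integer ranges. This expression is correct within a factor of two for arbitrary moduli larger than $4\tau$, and exact for almost all moduli in the sense of Theorem \ref{th:generic}. We do not claim an efficient algorithm beyond $M/4$.

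Several ingredients are borrowed. Splitting the moduli according to how the remainders are matched, and the ambiguous pairs $\{0,P+Q\}$ and $\{P,Q\}$, come from \cite{wang15,li16}. Cutting the circle of common remainders to obtain an error-free problem follows \cite{xiao17,xiao18,xiao19}, and generating and testing candidates is used in \cite{xiao21}. The new steps are the classification of the smallest ambiguities under errors and an estimator that combines all the surviving candidates.

Section \ref{sec:problem} defines the problem. Section \ref{sec:range} determines the range, and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:num} contains numerical examples, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Problem Description}\label{sec:problem}

Let $M_1,\ldots,M_K$ be positive integers with $K\ge2$, and let $\tau\ge0$ be an integer. We always assume $4\tau<\min_kM_k$. Write $[K]=\{1,\ldots,K\}$ and $\mathbb Z_D=\{0,\ldots,D-1\}$. Let $\langle x\rangle_n$ be the remainder of $x$ modulo $n$, and let $\|x\|_n$ be the distance from $x$ to $n\mathbb Z$. A \emph{pair} is unordered unless stated otherwise, and its entries may be equal.

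Suppose that a waveform with integer frequencies $N_1,N_2$ is sampled at the rate $M_k$. The peaks of its $M_k$-point discrete Fourier transform give the erroneous residue set
\begin{equation}\label{eq:model}
\tilde R_k=\{\tilde r_{1,k},\tilde r_{2,k}\},\qquad \tilde r_{l,k}=\langle N_l+\Delta r_{l,k}\rangle_{M_k},
\end{equation}
where the errors $\Delta r_{l,k}$ are integers and a single peak is counted twice. We call $(\tilde R_1,\ldots,\tilde R_K)$ an \emph{observation} of $\{N_1,N_2\}$ at level $\tau$ if all $|\Delta r_{l,k}|\le\tau$. The distance between two pairs is
\[
\rho(\{a_1,a_2\},\{b_1,b_2\})=\min\big\{\max(|a_1-b_1|,|a_2-b_2|),\ \max(|a_1-b_2|,|a_2-b_1|)\big\}.
\]
The minimum is attained by matching the entries in increasing order.

\begin{definition}
The \emph{dynamic range} $D(\tau)$ is the largest $D$ for which some estimator maps every observation at level $\tau$ of every pair in $\mathbb Z_D$ to a pair within distance $\tau$ of the true one.
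\end{definition}

As in \cite{xiao17}, the errors in (\ref{eq:model}) act modulo $M_k$. In \cite{li16}, the sum $\langle N_l\rangle_{M_k}+\Delta r_{l,k}$ is not reduced. Since a receiver can reduce it, all our reconstruction guarantees hold in that model too. Our upper bounds on the range refer to (\ref{eq:model}) unless stated otherwise.

A \emph{split} $(I,J)$ is a partition of $[K]$ into two nonempty sets. We call the moduli \emph{standard} if $M_k=Mm_k$, where $3\le m_1<\cdots<m_K$ are pairwise co-prime. In that case, we put
\[
\Gamma=\prod_{k=1}^Km_k,\qquad P_I=\prod_{k\in I}m_k,\qquad d=\min_{(I,J)}(P_I+P_J).
\]
For a given split, $P$ and $Q$ denote the smaller and the larger of $P_I$ and $P_J$.

\section{The Largest Dynamic Range for Two Integers with Erroneous Residue Sets}\label{sec:range}

We first characterize $D(\tau)$ for arbitrary moduli. We then evaluate it below a quarter of the gcd, and finally consider larger errors.

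\subsection{Collisions and a Robust Estimator}

Call an integer $x$ \emph{large} if $|x|>2\tau$. For nonempty $I\subseteq[K]$, let
\[
\Lambda_I=\{x\in\mathbb Z:\|x\|_{M_k}\le2\tau\text{ for all }k\in I\},\qquad R_I=\min\{x\in\Lambda_I:x>2\tau\}.
\]
Two integers can give the same erroneous remainders for all $k\in I$ if and only if their difference lies in $\Lambda_I$. Thus $R_I$ is the largest range in which one integer can be estimated within $\tau$ from the moduli in $I$. Define
\[
S(\tau)=\min_{(I,J)}(R_I+R_J).
\]

\begin{definition}
A \emph{collision} for a split $(I,J)$ is a quadruple $(u,v,s,t)$ with
\[
u,v\in\Lambda_I,\qquad s,t\in\Lambda_J,\qquad u+v=s+t,
\]
in which at least one of $u,v$ and at least one of $s,t$ are large. Its \emph{width} is
\[
\max\{|u|,|v|,|s|,|t|,|u-s|,|u-t|\}.
\]
The smallest width of a collision, over all splits, is denoted by $W$.
\end{definition}

Since $(R_{[K]},0,R_{[K]},0)$ is a collision for every split, we have
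\begin{equation}\label{eq:WR}
W\le R_{[K]}.
\end{equation}

\begin{lemma}\label{lem:coll}
There are two pairs in $\mathbb Z_D$ at distance greater than $2\tau$ with a common observation at level $\tau$ if and only if $D>W$.
\end{lemma}
\begin{IEEEproof}
To pairs $\{a_1,a_2\}$ and $\{b_1,b_2\}$, associate
\[
u=a_1-b_1,\quad v=a_2-b_2,\quad s=a_1-b_2,\quad t=a_2-b_1.
\]
Then $u+v=s+t$, and the width is the diameter of the four integers. Every quadruple with $u+v=s+t$ arises in this way, from any translate of $(a_1,a_2,b_1,b_2)=(u,t,0,u-s)$. The distance of the pairs exceeds $2\tau$ exactly when both $\{u,v\}$ and $\{s,t\}$ contain a large entry. A common observation exists exactly when, for each $k$, either $u,v\in\Lambda_{\{k\}}$ or $s,t\in\Lambda_{\{k\}}$.

If $D>W$, a collision of width $W$ therefore gives the required pairs. Conversely, given such pairs, let $I$ be the set of $k$ with $u,v\in\Lambda_{\{k\}}$, and let $J$ be its complement. If both sets are nonempty, we have a collision of width at most $D-1$. Otherwise one of $u,v,s,t$ is a large element of $\Lambda_{[K]}$, and $D-1\ge W$ by (\ref{eq:WR}).
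\end{IEEEproof}

A \emph{lift} of an observation is a $2\times K$ integer array $z=(z_{l,k})$ whose $k$th column reduces to $\tilde R_k$ modulo $M_k$. It \emph{fits} a pair at level $\tau$ if the pair can be ordered as $(a_1,a_2)$ with all $|z_{l,k}-a_l|\le\tau$. It is \emph{feasible} if it fits some pair in $\mathbb Z_D$ at level $\tau$, that is, if
\begin{equation}\label{eq:feas}
\max\big\{0,\max_kz_{l,k}-\tau\big\}\le\min\big\{D-1,\min_kz_{l,k}+\tau\big\},\qquad l=1,2.
\end{equation}
Let $\overline z_1\le\overline z_2$ be the two row maxima of $z$, sorted, and let $\underline z_1\le\underline z_2$ be the two row minima, sorted.

\begin{lemma}\label{lem:est}
Let $D\le W$, and consider an observation of $N_1\le N_2$ in $\mathbb Z_D$ at a level $\tau'\le\tau$. Let $\mathcal Z$ be any set of feasible lifts that contains a lift fitting $\{N_1,N_2\}$ at level $\tau'$. Then
\begin{equation}\label{eq:est}
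\hat N_l=\Big\lfloor\frac12\Big(\min_{z\in\mathcal Z}\overline z_l+\max_{z\in\mathcal Z}\underline z_l\Big)\Big\rfloor
\end{equation}
satisfies $|\hat N_l-N_l|\le\tau'$ for $l=1,2$.
\end{lemma}
\begin{IEEEproof}
Let $z^*\in\mathcal Z$ have $|z^*_{l,k}-N_l|\le\tau'$, after exchanging its rows if necessary. We claim that every feasible lift $z$ has a column that equals the corresponding column of $z^*$ as a pair.

Let $z$ fit $(a_1,a_2)$ in $\mathbb Z_D$. By Lemma \ref{lem:coll}, we may order this pair and the rows of $z$ so that $|a_l-N_l|\le2\tau$. Then $|z_{l,k}-z^*_{l,k}|\le4\tau<M_k$. If, for some $k$, we have $z_{l,k}\equiv z^*_{l,k}\pmod{M_k}$ for both $l$, the claim follows. Otherwise $z_{l,k}\equiv z^*_{3-l,k}\pmod{M_k}$ for all $l$ and $k$, so $a_l-N_{3-l}\in\Lambda_{[K]}$. Since $D\le R_{[K]}$, this forces $|a_l-N_{3-l}|\le2\tau$. Hence $|z_{l,k}-z^*_{3-l,k}|\le4\tau<M_k$, and the claim follows again.

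The sorted entries of the shared column are at least $N_1-\tau'$ and $N_2-\tau'$. Thus $\overline z_l\ge N_l-\tau'$ for every $z\in\mathcal Z$, while $\overline z_l\le N_l+\tau'$ for $z=z^*$. So the minimum in (\ref{eq:est}) is within $\tau'$ of $N_l$. By symmetry, so is the maximum. The estimate lies between these two integers.
\end{IEEEproof}

\begin{lemma}\label{lem:sign}
If a collision for $(I,J)$ has width less than $R_I+R_J$, then all its large entries have the same sign. After negating it if necessary, all its entries are at least $-2\tau$.
\end{lemma}
\begin{IEEEproof}
Since $v-s=t-u$ and $v-t=s-u$, any entry of $\{u,v\}$ differs from any entry of $\{s,t\}$ by at most the width. Two large entries of opposite signs, one from each group, would differ by at least $R_I+R_J$. Each group contains a large entry, so the assertion follows.
\end{IEEEproof}

\begin{theorem}\label{th:general}
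For arbitrary moduli with $4\tau<\min_kM_k$, we have $D(\tau)=W$ and
\[
\tfrac12S(\tau)\le\min_{(I,J)}\max\{R_I,R_J\}\le D(\tau)\le S(\tau).
\]
\end{theorem}
\begin{IEEEproof}
No estimate is within $\tau$ of two pairs at distance greater than $2\tau$, so Lemma \ref{lem:coll} gives $D(\tau)\le W$. Lemma \ref{lem:est}, applied to the set of all feasible lifts, gives $D(\tau)\ge W$. A collision for $(I,J)$ contains large elements of $\Lambda_I$ and of $\Lambda_J$, so its width is at least $\max\{R_I,R_J\}$. Finally, $(R_I,-R_I,R_J,-R_J)$ is a collision of width $R_I+R_J$.
\end{IEEEproof}

\subsection{Errors Below a Quarter of the GCD}

The next theorem needs no co-primality. For positive integers $A\le B$, let $h_\tau(A,B)$ be the smallest of the following numbers:
\begin{itemize}
\item[(a)] $A+B-4\tau$;
\item[(b)] $\max\{B-2\tau,\ nA-6\tau\}$, for each integer $n\ge1$ with $|nA-B|\le8\tau$;
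\item[(c)] $\max\{(j+1)A-2\tau,\ 2B-jA-6\tau\}$, for each integer $j\ge1$ with $|(2j+1)A-2B|\le8\tau$.
\end{itemize}

\begin{theorem}\label{th:exact}
Suppose that $4\tau<\gcd(M_i,M_j)$ for all $i\ne j$. Let $L_I$ be the least common multiple of the $M_k$ with $k\in I$. Then
\[
D(\tau)=\min_{(I,J):\,L_I\le L_J}h_\tau(L_I,L_J).
\]
\end{theorem}

The proof is given in Appendix A. For the moduli of \cite{li16}, the formula reads as follows.

\begin{corollary}\label{cor:exact}
Let the moduli be standard.

\noindent 1) If $\tau<M/8$, then $D(\tau)=Md-4\tau$.

\noindent 2) If $M/8\le\tau<M/4$, then $D(\tau)$ is the minimum over all splits of
\begin{equation}\label{eq:five}
\begin{cases}
MQ-2\tau,&\text{if }Q\equiv1\pmod P,\\
M(Q+1)-6\tau,&\text{if }Q\equiv-1\pmod P,\\
M\big(Q+\frac{P+1}2\big)-6\tau,&\text{if }2Q\equiv1\pmod P,\\
M\big(Q+\frac{P+1}2\big)-2\tau,&\text{if }2Q\equiv-1\pmod P,\\
M(P+Q)-4\tau,&\text{otherwise},
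\end{cases}
\end{equation}
where the first applicable line is used.
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{th:exact} with $A=MP$ and $B=MQ$. Since $P\ge3$ is co-prime to $Q$, it divides neither $Q$ nor $2Q$. If $8\tau<M$, only (a) occurs. If $M\le8\tau<2M$, then (b) requires $nP=Q-1$ or $nP=Q+1$, and (c) requires $(2j+1)P=2Q-1$ or $(2j+1)P=2Q+1$. These are the four congruences in (\ref{eq:five}), because an integer quotient $(2Q\pm1)/P$ is odd and greater than $2$. Evaluating the maxima with $M>4\tau$ gives the listed values, which increase from the first line to the last.
\end{IEEEproof}

Call a tuple $(m_1,\ldots,m_K)$ \emph{exceptional} if one of the four congruences holds for some split.

\begin{corollary}\label{cor:most}
Let the moduli be standard, and let $\tau<M/4$.

\noindent 1) We always have $D(\tau)>Md/2-2\tau$ and $D(\tau)>M(m_1\cdots m_{\lceil K/2\rceil}-1)$.

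\noindent 2) If the tuple is not exceptional, then $D(\tau)=Md-4\tau$.

\noindent 3) For fixed $K$, the exceptional tuples form a fraction $O(1/X)$ of the pairwise co-prime tuples in $[X,2X]^K$.
\end{corollary}
\begin{IEEEproof}
Every value in (\ref{eq:five}) is at least $MQ-2\tau$. Also $Q>d/2$, and one side of each split contains at least $\lceil K/2\rceil$ moduli. This proves 1), and 2) is immediate.

For 3), fix a split, one of the congruences, and all entries but one factor $m_i$ of $Q$. The congruence allows at most one class of $m_i$ modulo $P\ge X$, and so at most two values. Hence there are $O(X^{K-1})$ exceptional tuples. On the other hand, a positive proportion of all tuples are pairwise co-prime. Indeed, fix $y$ and take the tuples whose entries are $1$ modulo every prime up to $y$. The fraction of these in which two entries share a prime is $O(K^2\sum_{p>y}p^{-2})+o(1)$ as $X\to\infty$, which is less than $1/2$ if $y$ is large.
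\end{IEEEproof}

The factor $1/2$ in 1) is best possible. If $K=3$ and $m_3=m_1m_2+1$, then $d=2m_3-1$, while $D(\tau)=Mm_3-2\tau$ for $M/8\le\tau<M/4$.

A boundary loss is also unavoidable in the unreduced model of \cite{li16}. For $P+Q=d$ and $\tau<M/4$, the pairs $\{2\tau,Md-2\tau\}$ and $\{MP,MQ\}$ have a common observation in which no remainder wraps around. So the range in that model is at most $Md-2\tau$, and $Md-4\tau$ is within $2\tau$ of optimal there as well.

\subsection{Larger Errors}

For $K\ge3$, the value $Md-4\tau$ cannot be maintained at $\tau=M/4$ by any choice of standard moduli.

\begin{corollary}\label{cor:quarter}
For standard moduli with $K\ge3$ and $M/4\le\tau<M/2$,
\[
D(\tau)\le M\min_{(I,J)}\Big(\frac{P_I}{|I|}+\frac{P_J}{|J|}+1\Big)\le M(d-5)<Md-4\tau.
\]
\end{corollary}
\begin{IEEEproof}
For the first inequality, Theorem \ref{th:general} shows that it suffices to prove $R_I\le M(P_I/r+1/2)$, where $r=|I|$. This is clear for $r=1$. For $r\ge2$ and $0\le i<r$, let $e_i$ be $1$ modulo the first $i$ of the $m_k$, $k\in I$, and $0$ modulo the others. These are $r$ distinct classes modulo $P_I$, so two of them have a circular distance $f$ with $0<f\le P_I/r$.

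The residues of $f$ modulo the $m_k$, $k\in I$, lie either all in $\{0,1\}$ or all in $\{0,-1\}$. The last one is $0$, so $f\ge3$. Take $x=Mf-\lceil M/2\rceil$ in the first case and $x=Mf+\lfloor M/2\rfloor$ in the second. Then $x>2\tau$ and $\|x\|_{M_k}\le\lceil M/2\rceil\le2\tau$ for $k\in I$, so $R_I\le x$.

For the second inequality, take a split attaining $d$. One side has at least two moduli and a product of at least $12$, which the division reduces by at least $6$. The last inequality holds since $4\tau<2M$.
\end{IEEEproof}

For standard moduli and $\tau<M/4$, we have $R_I=MP_I-2\tau$ by (\ref{eq:lambda}) below, so $Md-4\tau=S(\tau)$. In the form $D(\tau)=S(\tau)$, the result for typical moduli extends to much larger errors.

\begin{theorem}\label{th:generic}
Fix $K\ge2$ and $0<\delta<1$, and let $X$ be a sufficiently large integer. All but $O(X^{K-\delta/5})$ of the integer tuples $(m_1,\ldots,m_K)\in[X,2X]^K$ have the following property. For every integer $M\ge1$ and every integer $0\le\tau\le MX^{1-\delta}$, the moduli $M_k=Mm_k$ satisfy
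\[
D(\tau)=\min_{(I,J)}(R_I+R_J).
\]
The implied constant depends only on $K$ and $\delta$.
\end{theorem}

The proof is given in Appendix B. Since the pairwise co-prime tuples have positive density, the conclusion also holds for almost all of them.

\section{A Robust Generalized CRT Algorithm for Two Integers}\label{sec:alg}

In this section, the moduli are standard and $\tau<M/4$. An observation may have exponentially many feasible lifts, but Lemma \ref{lem:est} needs only a list that contains one good lift. We obtain such a list from at most $2K$ error-free problems. Their unknowns may lie slightly outside $\mathbb Z_d$, where uniqueness fails, so we list all their solutions.

We use Coppersmith's theorem \cite{cop} in the following form. Given an integer $n\ge2$ and a monic quadratic polynomial modulo $n$, all its integer roots $t$ modulo $n$ with $|t|\le\sqrt n$ can be found in time polynomial in $\log n$.

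\begin{lemma}\label{lem:list}
Given an integer $b\le d$ and a pair of residues $\{q_{1,k},q_{2,k}\}\subseteq\mathbb Z_{m_k}$ for each $k$, all pairs of integers in $[-2,b]$ with these residue sets can be listed in time polynomial in $\log\Gamma$.
\end{lemma}
\begin{IEEEproof}
Build a split by assigning each $m_k$ in turn to a side with the smaller product. The ratio of the two products never exceeds $m_K$. With $\Gamma'=\Gamma/m_K$, this gives
\begin{equation}\label{eq:dbound}
d\le2\sqrt{\Gamma m_K}=2m_K\sqrt{\Gamma'}.
\end{equation}
Each entry of a solution has the form $q=q_{l,K}+m_Kt$, where $l\in\{1,2\}$ and $-1\le t\le2\sqrt{\Gamma'}$. For $k<K$, it satisfies
\[
m_K^{-2}(q-q_{1,k})(q-q_{2,k})\equiv0\pmod{m_k}.
\]
For each $l$, the CRT combines these into one monic quadratic congruence for $t$ modulo $\Gamma'$. Coppersmith's theorem, applied to a bounded number of translates of this polynomial, lists all its roots in the interval. The list has polynomial length, and we test every pair of the resulting values of $q$.
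\end{IEEEproof}

For moderate moduli, lattice reduction can be avoided by using symmetric functions, in the spirit of \cite{wang15,xiao17}. The CRT gives both the sum and the squared difference of a solution modulo $\Gamma$. It then suffices to test at most $1+(b+2)^2/\Gamma$ integers for being squares, and this number is $O(m_K)$ by (\ref{eq:dbound}).

\medskip
\noindent\textbf{Robust Generalized CRT for $\tau<M/4$}

\noindent The input consists of the moduli, $\tau$, a range $D\le D(\tau)$, and an observation. Perform Steps 1--3 for each of the at most $2K$ values $\theta=\langle\tilde r_{l,k}\rangle_M$.

\noindent\textbf{Step 1} Give each remainder a quotient and an offset:
\[
q_{l,k}=\Big\langle\Big\lfloor\frac{\tilde r_{l,k}-\theta}M\Big\rfloor\Big\rangle_{m_k},\qquad c_{l,k}=\langle\tilde r_{l,k}-\theta\rangle_M.
\]

\noindent\textbf{Step 2} By Lemma \ref{lem:list}, list all ordered pairs $(q_1,q_2)$ of integers in $[-2,\lceil D/M\rceil]$ with residue sets $\{q_{1,k},q_{2,k}\}$.

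\noindent\textbf{Step 3} For each $(q_1,q_2)$, form a lift in which $z_{l,k}$ is $\theta+Mq_l$ plus an offset. If $q_1\not\equiv q_2\pmod{m_k}$, row $l$ receives the offset of the remainder whose quotient is $\langle q_l\rangle_{m_k}$. Otherwise row $1$ receives the smaller offset and row $2$ the other one. Add the lift to $\mathcal Z$ if it satisfies (\ref{eq:feas}).

\noindent\textbf{Step 4} After all $\theta$ have been tried, output (\ref{eq:est}).

\begin{theorem}\label{th:alg}
Let the moduli be standard, $\tau<M/4$, and $0\le N_1\le N_2<D\le D(\tau)$. If all remainder errors are at most $\tau$ in absolute value, then the algorithm runs in time polynomial in $\log(M\Gamma)$, and
\[
|\hat N_l-N_l|\le\max_{i,k}|\Delta r_{i,k}|,\qquad l=1,2.
\]
\end{theorem}

The proof is given in Appendix C. The bound is in terms of the errors that actually occur, although the algorithm knows only $\tau$. The algorithm takes $D$ as given and does not compute $d$ or $D(\tau)$.

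\section{Numerical Examples}\label{sec:num}

Let $M=100$. Table \ref{tab} evaluates Corollary \ref{cor:exact} and compares it with the range guaranteed in \cite{xiao21}. The theorem of \cite{li16} covers only $\tau\le12$. The tuple $(5,7,11)$ is exceptional, but its exceptional splits do not attain the minimum in (\ref{eq:five}).

\begin{table}[h]
\centering
\caption{Dynamic ranges for $M=100$}\label{tab}
\begin{tabular}{lcccc}
\hline
$(m_1,\ldots,m_K)$&$d$&$D(\tau)$, $\tau\le12$&$D(\tau)$, $13\le\tau\le24$&Range in \cite{xiao21}\\
\hline
$(3,5,7)$&$22$&$2200-4\tau$&$1500-2\tau$&$1400$\\
$(5,7,11)$&$46$&$4600-4\tau$&$4600-4\tau$&$3400$\\
$(3,4,5,7)$&$41$&$4100-4\tau$&$2100-2\tau$&$1100$\\
$(7,9,11,13)$&$190$&$19000-4\tau$&$19000-4\tau$&$6200$\\
\hline
\end{tabular}
\end{table}

\textbf{Example 1.} The first simulation in \cite{li16} uses the moduli $300,500,700$ and the range $2000$, and shows a loss of robustness above $M/8$. No estimator can be robust there. Since $15\equiv1\pmod7$, the range falls to $1500-2\tau$. Explicitly, the pairs $\{30,778\}$ and $\{756,1504\}$ both have the observation
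\[
\{17,167\},\qquad\{17,267\},\qquad\{43,91\}
\]
at level $13$, and no remainder wraps around.

\textbf{Example 2.} Take the moduli $500,700,1100$, with $\tau=24$ and $D=D(24)=4504$. Suppose that $\{1010,4155\}$ is observed as
\[
\{179,490\},\qquad\{332,637\},\qquad\{852,1015\}.
\]
The common remainders are $15,32,37,52,79,90$. The three sums of opposite gaps between them are $44$, $16$, and $40$, whereas the clustering lemma of \cite{li16} needs one sum above $50$.

For $\theta=90$, Step 1 gives the quotient sets $\{0,4\}$, $\{2,5\}$, $\{7,9\}$, and Step 2 gives $\{9,40\}$. The lift has the rows $(990,1032,1015)$ and $(4179,4137,4152)$. Up to the order of its rows, it is the only feasible lift. Indeed, by the proof of Lemma \ref{lem:est}, another one would require $\|4155-1010\|_{M_k}\le96$ for some $k$. The output is $\{1011,4158\}$.

\section{Conclusion}\label{sec:con}

For standard moduli and every $\tau<M/4$, we determined the largest range in which two integers can be reconstructed within $\tau$ under the model (\ref{eq:model}), and we attained it in polynomial time. For almost all such moduli, two integers tolerate the same error level $M/4$ as one, on their error-free range shortened by only $4\tau$. We also identified the exceptions, and extended the exact tradeoff to larger errors for almost all moduli. Efficient reconstruction on the full range for $\tau\ge M/4$ and growing $K$ is left open.

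\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{th:exact}}

Put $\eta=2\tau$. If an integer is within $\eta$ of a multiple of $M_i$ and of a multiple of $M_j$, these multiples differ by less than $\gcd(M_i,M_j)$ and so coincide. Hence
\begin{equation}\label{eq:lambda}
\Lambda_I=L_I\mathbb Z+\{-\eta,\ldots,\eta\},\qquad R_I=L_I-\eta.
\end{equation}
The two sides of a split play symmetric roles. Fix a split with $A=L_I\le B=L_J$, and let $g=\gcd(A,B)$. Then $A\ge g>2\eta$. By Theorem \ref{th:general}, it suffices to show that the smallest width of a collision for this split is $h_\tau(A,B)$.

\medskip
\noindent\emph{Lower bound.} Consider a collision of width $w$. In view of (a), we may assume $w<A+B-2\eta$. By Lemma \ref{lem:sign}, we may also assume that all entries are at least $-\eta$. So $u,v,s,t$ are within $\eta$ of $xA,yA,x'B,y'B$, respectively, with nonnegative integers $x,y,x',y'$. The large entries give $n=x+y\ge1$ and $x'+y'\ge1$. Since $w<2B-\eta$, we have $x',y'\le1$. Exchanging $u$ with $v$, or $s$ with $t$, preserves the width, so two cases remain.

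\noindent\textbf{Case 1:} $(x',y')=(1,0)$.

The equation $u+v=s+t$ gives $|nA-B|\le4\eta$. Moreover, $s\ge B-\eta$ and $s=u+v-t\ge nA-3\eta$. As $w\ge s$, the width is at least a number of type (b).

\noindent\textbf{Case 2:} $(x',y')=(1,1)$.

Now $|nA-2B|\le4\eta<2g$. If $A$ divides $B$, then $B-\eta$ is a number of type (b), and $w\ge s\ge B-\eta$. Suppose that $A$ does not divide $B$. Then $n$ is odd, because otherwise $nA-2B$ would be a nonzero multiple of $2g$. Also $n\ne1$, because $2B-A>B\ge2g$. Thus $n=2j+1$ with $j\ge1$, and we may assume $x\ge j+1$ and $y\le j$. It follows that
\[
u\ge(j+1)A-\eta,\qquad u=s+t-v\ge2B-jA-3\eta.
\]
As $w\ge u$, the width is at least a number of type (c).

\medskip
\noindent\emph{Upper bound.} We realize each listed number as the width of a collision.

\noindent\textbf{Type (a).} Take $(A-\eta,\ \eta-A,\ B-\eta,\ \eta-B)$.

\noindent\textbf{Type (b).} Put $s=\max\{B-\eta,nA-3\eta\}$. From $|nA-B|\le4\eta$, we obtain $|s-B|\le\eta$ and $|s-nA|\le3\eta$.

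If $n\ge2$, write $s-nA=e_1+e_2-t$ with integers $e_1,e_2,t\in[-\eta,\eta]$. Set $u=A+e_1$ and $v=(n-1)A+e_2$. Then $u+v=s+t$ and $u,v>\eta\ge|t|$. Hence $u$, $v$, $s-u=v-t$, and $u-t=s-v$ all lie strictly between $0$ and $s$. This is a collision of width $s$.

If $n=1$, then $s=B-\eta$. For $A=B$, take $(s,0,s,0)$. For $A<B$, we have $2\eta<g\le B-A\le4\eta$, and we take
\[
u=A+\eta,\qquad v=\eta,\qquad t=3\eta-(B-A).
\]
Then $u+v=s+t$, $|t|\le\eta$, $\eta<u<s$, and $0<u-t=s-\eta$. The width is again $s$.

\noindent\textbf{Type (c).} Put $\gamma=(2j+1)A-2B$ and $u=\max\{(j+1)A-\eta,\ 2B-jA-3\eta\}$. Since $|\gamma|\le4\eta$,
\begin{align*}
u-(j+1)A&=\max\{-\eta,-\gamma-3\eta\}\in[-\eta,\eta],\\
u+jA-2B&=\max\{\gamma-\eta,-3\eta\}\in[-3\eta,3\eta].
\end{align*}
Write the second number as $e_3+e_4-e_2$ with integers $e_2,e_3,e_4\in[-\eta,\eta]$ and $|e_3-e_4|\le1$. Set $v=jA+e_2$, $s=B+e_3$, and $t=B+e_4$. Then $u+v=s+t$, and all four entries exceed $\eta$. Since $u-v\ge A-2\eta\ge1$, we have $s+t\le2u-1$. Together with $|s-t|\le1$, this gives $s,t\le u$. The width is therefore $u$. \hfill$\blacksquare$

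\subsection*{B. Proof of Theorem \ref{th:generic}}

Let $n=\lceil K/2\rceil$. Given $M$ and $\tau$, let $C$ be the smallest of $1,2,4,\ldots$ with $2\tau\le CM$. Then $C\le4X^{1-\delta}$, and either $C=1$ or $2\tau>CM/2$. For large $X$, we have $4C<X$ and hence $4\tau<MX$. Put
\[
H=4X(5X/C)^{n-1}.
\]

\noindent\textbf{Step 1:} $S(\tau)\le MH$.

It suffices to show $R_I\le MH/2$ whenever $1\le|I|\le n$. If $C=1$, the large integer $M\prod_{k\in I}m_k$ lies in $\Lambda_I$ and is at most $M(2X)^n\le MH/2$.

If $C>1$, fix $i\in I$ and let $T=\lceil4X/C\rceil\le5X/C$. Dirichlet's simultaneous approximation theorem \cite{hw} gives an integer $1\le\nu\le T^{|I|-1}$ such that $\nu m_i/m_k$ is within $1/T$ of an integer for each $k\in I\setminus\{i\}$. Then $x=\nu Mm_i$ is large, and $\|x\|_{M_k}\le2MX/T\le CM/2<2\tau$ for $k\in I$. Hence $R_I\le x\le MH/2$.

\noindent\textbf{Step 2:} A necessary condition for $D(\tau)<S(\tau)$.

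For each split $(I,J)$ with $|J|\ge n$, fix indices $i\in I$ and $j\in J$, and define
\[
Y=\{y\in m_j\mathbb Z:\ 0\le y\le2H,\ \|y\|_{m_k}\le2C\text{ for all }k\in J\}.
\]
Let $E(I,J,C)$ be the event that
\begin{equation}\label{eq:event}
y+y'>0\quad\text{and}\quad\|y+y'\|_{m_i}\le4C\qquad\text{for some }y,y'\in Y.
\end{equation}
It depends on $M$ and $\tau$ only through $C$.

Suppose that $D(\tau)<S(\tau)$. Then some split has a collision of width less than $S(\tau)$, and by symmetry we may assume $|J|\ge n$. By Lemma \ref{lem:sign} and Step 1, we may take its entries in $[-2\tau,MH]$. Let $My$ and $My'$ be the multiples of $M_j$ within $2\tau$ of $s$ and $t$.

Since $My\ge-4\tau>-M_j$, we have $y\ge0$. Also $y\le H+C\le2H$, and $\|My\|_{M_k}\le4\tau\le2CM$ for $k\in J$. So $y\in Y$, and likewise $y'\in Y$. One of $s,t$ is large, so $y+y'>0$. Finally, $M(y+y')$ is within $4\tau$ of $s+t=u+v$, which is within $4\tau$ of a multiple of $M_i$. Thus (\ref{eq:event}) holds.

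\noindent\textbf{Step 3:} The probability of $E(I,J,C)$.

Choose the $m_k$ independently and uniformly from the integers in $[X,2X]$, and put $\varepsilon=\delta/(40n)$. Let $a$ be an integer with $X\le a\le4H$. If $\|a\|_{m_k}\le4C$, then $m_k$ divides one of the $8C+1$ positive integers $a+e$ with $|e|\le4C$. These integers are $O(X^n)$, so by the divisor bound \cite{hw} each has $O(X^\varepsilon)$ divisors. Therefore, uniformly in $a$,
\[
\Pr\big(\|a\|_{m_k}\le4C\big)\le p,\qquad p=O(CX^{\varepsilon-1})=O(X^{\varepsilon-\delta}),
\]
and $p\le1$ for large $X$. Given $m_j$, there are at most $2H/X$ candidates for a nonzero element of $Y$. Hence
\[
\mathbb E|Y|\le1+\frac{2H}Xp^{|J|-1}\le1+8\Big(\frac{5Xp}C\Big)^{n-1}=O(X^{n\varepsilon}).
\]
By Markov's inequality, $|Y|>X^{\delta/4}$ has probability $O(X^{n\varepsilon-\delta/4})$.

The set $Y$ is independent of $m_i$, and every positive sum $y+y'$ lies in $[X,4H]$. So, given a set $Y$ of size at most $X^{\delta/4}$, the probability of (\ref{eq:event}) is at most $X^{\delta/2}p=O(X^{\varepsilon-\delta/2})$. Altogether,
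\[
\Pr\big(E(I,J,C)\big)=O(X^{-9\delta/40}).
\]
There are at most $2^K$ splits and $O(\log X)$ values of $C$. With probability $1-O(X^{-\delta/5})$, none of the events occurs. Step 2 and Theorem \ref{th:general} then give $D(\tau)=S(\tau)$ for all the stated $M$ and $\tau$. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{th:alg}}

Let $\tau'=\max_{l,k}|\Delta r_{l,k}|$. Every array formed in Step 3 is a lift, and only feasible ones are kept. By Theorem \ref{th:general} and Lemma \ref{lem:est}, it suffices to show that one of the arrays fits $\{N_1,N_2\}$ at level $\tau'$.

Let $z^\circ_{l,k}=N_l+\Delta r_{l,k}$, and let $\theta_l=\langle\min_kz^\circ_{l,k}\rangle_M$. The algorithm tries both $\theta_1$ and $\theta_2$. Call $\theta$ \emph{good} if
\[
q_l=\big\lfloor(z^\circ_{l,k}-\theta)/M\big\rfloor
\]
is independent of $k$ for both $l$. Each row of $z^\circ$ has diameter at most $2\tau<M$. So $\theta_1$ can fail only in row $2$, and then some integer congruent to $\theta_1$ modulo $M$ lies in $(\min_kz^\circ_{2,k},\max_kz^\circ_{2,k}]$. This implies $1\le\langle\theta_1-\theta_2\rangle_M\le2\tau$. If $\theta_2$ also failed, we would have $1\le\langle\theta_2-\theta_1\rangle_M\le2\tau$. These two numbers add up to $M$, contradicting $4\tau<M$.

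Fix a good $\theta\in\{\theta_1,\theta_2\}$. The integers $q_1,q_2$ have the residue sets computed in Step 1. Since $-\tau\le z^\circ_{l,k}\le D-1+\tau$, they lie in $[-2,\lceil D/M\rceil]$, and Step 2 lists them in both orders. Put $\xi_l=N_l-\theta-Mq_l$. For the rest of the argument, relabel the two integers if necessary so that $\xi_1\le\xi_2$, and consider the lift formed from $(q_1,q_2)$.

If $q_1\not\equiv q_2\pmod{m_k}$, its $k$th column equals that of $z^\circ$. Otherwise, the two offsets can be matched to $\xi_1,\xi_2$ with errors at most $\tau'$, as $z^\circ$ shows. Step 3 matches them in increasing order, which is at least as good. Thus this lift fits $\{N_1,N_2\}$ at level $\tau'$. In particular, it is feasible and belongs to $\mathcal Z$.

Finally, $D\le D(\tau)\le Md$ gives $\lceil D/M\rceil\le d$, so Lemma \ref{lem:list} applies. It is called at most $2K\le2\log_2\Gamma$ times, and each listed pair needs $O(K)$ further operations on integers of $O(\log(M\Gamma))$ bits. \hfill$\blacksquare$

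\begin{thebibliography}{99}
\bibitem{xia99} X.-G. Xia, ``On estimation of multiple frequencies in undersampled complex valued waveforms,'' \emph{IEEE Trans. Signal Process.}, vol. 47, no. 12, 1999.
\bibitem{liao} H. Liao and X.-G. Xia, ``A sharpened dynamic range of a generalized Chinese remainder theorem for multiple integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 1, 2007.
\bibitem{wang15} W. Wang, X. Li, X.-G. Xia, and W. Wang, ``The largest dynamic range of a generalized Chinese remainder theorem for two integers,'' \emph{IEEE Signal Process. Lett.}, vol. 22, no. 2, 2015.
\bibitem{wang10} W. Wang and X.-G. Xia, ``A closed-form robust Chinese remainder theorem and its performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 58, no. 11, 2010.
\bibitem{li16} X. Li, X.-G. Xia, W. Wang, and W. Wang, ``A robust generalized Chinese remainder theorem for two integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016; arXiv:1510.03277.
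\bibitem{li19} X. Li, T.-Z. Huang, Q. Liao, and X.-G. Xia, ``Optimal estimates of two common remainders for a robust generalized Chinese remainder theorem,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
\bibitem{xiao17} H. Xiao, Y. Huang, Y. Ye, and G. Xiao, ``Robustness in Chinese remainder theorem,'' arXiv:1708.04089, 2017.
\bibitem{xiao18} H. Xiao and G. Xiao, ``On solving ambiguity resolution with robust Chinese remainder theorem for multiple numbers,'' arXiv:1807.00022, 2018.
\bibitem{xiao19} H. Xiao, N. Du, Z. T. Wang, and G. Xiao, ``Statistical robust Chinese remainder theorem for multiple numbers,'' arXiv:1909.00225, 2019.
\bibitem{xiao21} H. Xiao, Y. Zhang, and G. Xiao, ``On the foundation of sparse sensing (Part I): Necessary and sufficient sampling theory and robust remaindering problem,'' arXiv:2108.10423, 2021.
\bibitem{huo} L. Xiao, X.-G. Xia, and H. Huo, ``Towards robustness in residue number systems,'' arXiv:1602.03115, 2016.
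\bibitem{guo} G. Guo and X.-G. Xia, ``Exact dynamic range--robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors,'' arXiv:2609.22615, 2026.
\bibitem{cop} D. Coppersmith, ``Small solutions to polynomial equations, and low exponent RSA vulnerabilities,'' \emph{J. Cryptology}, vol. 10, no. 4, pp. 233--260, 1997.
\bibitem{hw} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th ed. Oxford University Press, 2008, Chapters XI and XVIII.
\end{thebibliography}

\end{document}
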